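# A Sharp Tail Threshold for Strong Directional Stationarity in Phase Retrieval with Rotation-Invariant Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** For amplitude-based phase retrieval with measurement vectors uniform on a sphere, Qi, Cui, Liu and Pang proved that composite $\varepsilon$-strong directional stationary points of the empirical risk are $\sqrt N$-consistent. They asked whether boundedness of the measurements is needed. We (a) remove this assumption, and (b) locate the tails at which the conclusion breaks down. Throughout, the dimension is fixed, the measurement vectors are rotation-invariant, and the noise is independent and centered with finite variance. A finite second moment of the measurement vectors is sufficient for consistency, but not necessary. Suppose that their squared length has a density asymptotic to $c\,w^{-2}(\log w)^{\gamma-1}$ with $\gamma>0$, and put $\gamma_*=\log 2/\log(3/2)\approx1.71$. For $\gamma<\gamma_*$, all $\varepsilon$-strong points are consistent. For $\gamma>\gamma_*$, in every dimension at least three and for every fixed $\varepsilon$, some $\varepsilon$-strong point is asymptotically orthogonal to the signal with probability bounded away from zero, although the global minimizers remain consistent. A tolerance of order $N^\lambda$ then restores consistency if $\lambda>\frac32\,2^{-1/\gamma}-1$, and fails to do so if $\lambda$ is smaller. In dimension two, consistency holds for every $\gamma>0$.

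**KEY WORDS:** Directional stationarity; Consistency; Convergence rates; Heavy tails; Second moment method; Phase retrieval problem.

## 1 Introduction

Let $\bar x\in\mathbb R^p$ be a nonzero signal, observed through $z_n=|\bar x^\top\xi^n|+\eta_n$ for $n=1,\dots,N$. We consider the empirical risk minimization problem
$$
\operatorname*{minimize}_{x\in\mathbb R^p}\quad F(x)\triangleq\sum_{n=1}^N\big(z_n-|x^\top\xi^n|\big)^2. \tag{1}
$$
For rotation-invariant measurements with finite variance, the population problem has the global minimizers $\mathcal D_0=\{\pm\bar x\}$ and a sphere of saddle points
$$
\mathcal D'=\{x:\ \bar x^\top x=0,\ \|x\|=(2/\pi)\|\bar x\|\}.
$$

For smooth losses, such a landscape is typically inherited by the empirical risk [9]. Nonsmooth losses behave differently. Uniform laws for subdifferentials can fail [13]. Wang, Díaz and Jiang [14] show that the robust phase retrieval loss has spurious empirical local minimizers near its population saddles with nonvanishing probability, for Gaussian measurements and $p\ge4$. For the amplitude loss, benign landscapes have been obtained after smoothing [2] or overparametrization [8], with Gaussian or sub-Gaussian measurements. Heavy tails in the noise are studied in [15].

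Qi, Cui, Liu and Pang [12] keep problem (1) and strengthen the solution concept. Building on [3, 7, 10], they study composite $\varepsilon$-strong d(irectional)-stationary points. They prove that these converge to $\mathcal D_0$ at rate $N^{-1/2}$ when $\xi^n$ is uniform on the unit sphere [12, Theorem 8.5]. In item (iii) of their Section 8 they leave open whether such a theory exists without bounded randomness. Their proof excludes $\mathcal D'$ by showing that limits of $\varepsilon$-strong points are population local minimizers. That general principle fails for every unbounded law (Example 2.3), so a different argument is needed. We know of no earlier answer to their question.

To describe our answer, write $W=\|\xi\|^2/p$ and
$$U(w)\triangleq\mathbb E\big[W\,1\{W\le w\}\big].$$
We allow the tolerance $\varepsilon_N=\varepsilon N^\lambda$, with $\varepsilon>0$ and $0\le\lambda<1/2$. The case in [12] is $\lambda=0$. For fixed $p\ge2$, rotation-invariant measurements, and independent centered noise of finite variance, we prove the following.

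- If $U$ is slowly varying and $\liminf_{w\to\infty}U(w^\beta)/U(w)>1/2$ for some $\beta<2(1+\lambda)/3$, then all $\varepsilon_N$-strong points are consistent. In particular, the $N^{-1/2}$ rate holds whenever $\mathbb E\|\xi\|^2<\infty$ (Theorem 4.1).
- For $p\ge3$, neither the exponent $2(1+\lambda)/3$ nor the ratio $1/2$ can be improved. If $W$ has density asymptotic to $c\,w^{-2}(\log w)^{\gamma-1}$ and $(2(1+\lambda)/3)^\gamma<1/2$, then $\varepsilon_N$-strong points approach $\mathcal D'$ with probability bounded away from zero (Theorem 5.7).
- For $p=2$, this family of laws has no transition (Proposition 6.1 and Theorem 6.2).

The two constants can be explained informally for $\lambda=0$. Along a step of length $t$, the $\varepsilon$-strong condition sees the kinks of samples with $W\lesssim t^{-2}$. The step typically crosses only kinks of samples with $W\lesssim Nt$. The best choice $t=N^{-1/3}$ therefore uses the samples with $W\lesssim N^{2/3}$, whereas the quadratic part of $F$ uses all samples, up to $W\approx N$. At a saddle, the kinks of any class of samples contribute negative curvature twice as large as the positive curvature of that class. Escape thus requires $2U(N^{2/3})>U(N)$.

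Most of the work is to show that spurious points exist when this inequality is reversed. We use a second moment computation in a tube around $\mathcal D'$, as [14] does for a different loss. Here, however, the gradient has Cauchy-like fluctuations on about $\log N$ scales, and its effective slope changes sign at an intermediate scale. That scale is what separates $p=2$ from $p\ge3$.

## 2 Problem Structure and Concepts of Stationarity

Throughout, $p\ge2$ is fixed and the samples are i.i.d. with $\xi^n=\sqrt{W_n}\,\theta^n$. The vector $\theta^n$ is uniform on the sphere of radius $\sqrt p$, the *weight* $W_n$ is positive, and $\eta_n$ has mean zero and finite variance, possibly zero. These three variables are independent. After a rotation and a rescaling, $\bar x=e_1$. Positive constants $c,C$ do not depend on $N$ and may change from line to line. Put $r=2/\pi$, $\operatorname{sgn}0=1$, and
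$$
s_n(x)=\operatorname{sgn}(x^\top\xi^n),\quad H=\sum_n\xi^n(\xi^n)^\top,\quad S(x)=\sum_n|\xi_1^n|\,s_n(x)\,\xi^n,\quad G(x)=Hx-S(x).
$$
Away from the kinks, $2G$ is the gradient of the noiseless objective.

For an index set $J$, freeze the signs outside $J$ at their values at $x$:
$$
F_{J,x}(y)\triangleq\sum_{n\in J}\big(z_n-|y^\top\xi^n|\big)^2+\sum_{n\notin J}\Big[\big(z_n-s_n(x)\,y^\top\xi^n\big)_+^2+\big(|y^\top\xi^n|-z_n\big)_+^2\Big].
$$
This function majorizes $F$, equals $F$ at $x$, and decreases as $J$ grows. Splitting the squared loss into monotone parts at its minimizer, Definition 4.4 of [12] takes the following form.

**Definition 2.1.** An index $n$ is *$\varepsilon$-active* at $x$ if $|x^\top\xi^n|\le\varepsilon/2$. A point $x$ is a *composite $\varepsilon$-strong d-stationary point* of (1) if it minimizes $F_{J,x}$, where $J$ is its set of $\varepsilon$-active indices. We write $\mathcal X_N(\varepsilon)$ for the set of these points.

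The set $\mathcal X_N(\varepsilon)$ contains the global minimizers and shrinks as $\varepsilon$ grows. Its elements are local minimizers, since $F_{J,x}=F$ near $x$. They are therefore d-stationary: all directional derivatives of $F$ there are nonnegative.

**Lemma 2.2.** Let $k_n=k_n(x,h)\triangleq\big(-s_n(x)(x+h)^\top\xi^n\big)_+$. Then
$$
F_{J,x}(x+h)-F(x)=2h^\top\Big(G(x)-\sum_n\eta_ns_n(x)\xi^n\Big)+h^\top Hh-4\sum_{n\in J}z_nk_n+\sum_{n\notin J}d_n, \tag{2}
$$
where $0\le d_n\le4(-z_n)_+k_n+k_n^2$.

*Proof.* Put $q=(x+h)^\top\xi^n$ and $s=s_n(x)$, so that $|q|=sq+2k_n$. A term with $n\in J$ equals $(z_n-sq)^2-4z_nk_n$. A term with $n\notin J$ equals $(z_n-sq)^2+4(-z_n)_+k_n+(k_n-|z_n|)_+^2$. Expand the squares $(z_n-sq)^2$ and sum. $\square$

If $S_J$ denotes the part of $S$ with indices in $J$, we also have
$$
2\sum_{n\in J}|\xi_1^n|\,k_n(x,h)=\int_0^1h^\top\big(S_J(x+\tau h)-S_J(x)\big)\,d\tau. \tag{3}
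$$

The next example concerns the general framework of [12]. It shows that their Corollary 6.3, on local minimality of limits, does require boundedness.

**Example 2.3.** Let $\xi$ be any unbounded real random variable, for instance a Gaussian. Take the scalar model $-\max\{0,\ \xi x-2\varepsilon,\ -\xi x-2\varepsilon\}$ and the loss $t\mapsto(1+t)_+$. At $x=0$ only the constant piece is within $\varepsilon$ of the maximum. Hence $0$ is composite $\varepsilon$-strong d-stationary for every sample. The population risk is $\mathbb E\big(1-(|\xi x|-2\varepsilon)_+\big)_+$, and $0$ is its unique global *maximizer*.

We return to (1). Its population geometry is described by
$$
\Psi(x)\triangleq\mathbb E\,|\theta_1|\,|\theta^\top x|,\qquad B_x(h)\triangleq\Psi(x+h)-\Psi(x)-h^\top\nabla\Psi(x).
$$
For $x\ne0$, the gradient $\nabla\Psi(x)=\mathbb E[|\theta_1|\operatorname{sgn}(\theta^\top x)\theta]$ is a Lipschitz function of $x/\|x\|$. Write $x=x_1e_1+sv$, with $s>0$ and a unit vector $v\perp e_1$, and put $\tau=x_1/s$. The usual Gaussian computation (see [12, Section 8]) gives
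$$
\Psi(x)=r(s+x_1\arctan\tau),\qquad\nabla\Psi(x)=r\Big(\arctan\tau+\frac{\tau}{1+\tau^2}\Big)e_1+\frac r{1+\tau^2}\,v. \tag{4}
$$

**Lemma 2.4.** (a) The nonzero solutions of $x=\nabla\Psi(x)$ form the set $\mathcal D_0\cup\mathcal D'$.

(b) At $x\in\mathcal D'$, the Hessian of $\Psi$ has eigenvalue $2$ along $e_1$, eigenvalue $0$ along $x$, and eigenvalue $1$ in the remaining directions.

(c) As $\operatorname{dist}(x,\mathcal D')\to0$, we have $B_x(h)\le(1+o(1))\|h\|^2$ uniformly in $h\in\mathbb R^p$.

*Proof.* Parts (a) and (b) follow from (4) and $\nabla\Psi(\pm e_1)=\pm e_1$. For (c), first let $x\in\mathcal D'$. Let $y=x+h$ have length $\ell$ and make the angle $\phi\in[0,\pi/2]$ with $e_1^\perp$. Since $B_x(h)=\Psi(y)-x^\top y$,
$$
\|h\|^2-B_x(h)=\ell^2+r^2-x^\top y-\Psi(y)\ge\ell^2+r^2-r\ell(2\cos\phi+\phi\sin\phi)\ge0,
$$
because $2\cos\phi+\phi\sin\phi$ decreases from the value $2$. For $x$ near $\mathcal D'$ and small $h$, use (b) and continuity of the Hessian. For $h$ bounded away from zero, moving $x$ to $\mathcal D'$ changes $B_x(h)$ by $o(1+\|h\|)$. $\square$

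## 3 Location of the D-stationary Solutions

We use the maximal inequality for Vapnik–Chervonenkis classes [11, Sections 3, 4 and 7] in the following form. If $(\omega_n,Y_n)$ are independent pairs in $\mathbb R^{p+1}\times\mathbb R^p$, then
$$
\mathbb E\sup_{\mathcal C}\Big\|\sum_n\big(Y_n1\{\omega_n\in\mathcal C\}-\mathbb E[Y_n1\{\omega_n\in\mathcal C\}]\big)\Big\|^2\le C\sum_n\mathbb E\|Y_n\|^2. \tag{5}
$$
Here $\mathcal C$ ranges over intersections of at most five open or closed half-spaces. We always take $\omega_n=(W_n,\theta^n)$. By conditioning on the number of points, (5) also holds for sums over a finite Poisson process.

**Assumption 3.1.** The function $U$ is slowly varying, that is, $U(2w)/U(w)\to1$ as $w\to\infty$.

Under this assumption, choose $b=b_N\to\infty$ with $NU(b)/b\to1$, and put $m(w)=NU(w)$. It is classical [5, Sections VII.7 and VIII.9] that $b=N^{1+o(1)}$, that $\mathbb P(W>w)=o(U(w)/w)$, and that
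$$
\sum_nW_n=b+o_{\mathbb P}(b),\qquad\max_nW_n=o_{\mathbb P}(b).
$$
If $\mathbb EW<\infty$, one may take $b=N\,\mathbb EW$.

In particular, $\sum_nW_n^2=o_{\mathbb P}(b^2)$. Applying (5) conditionally on the weights gives
$$
H=bI+o_{\mathbb P}(b),\qquad S(u)=b\nabla\Psi(u)+o_{\mathbb P}(b),\qquad\sum_{|u^\top\theta^n|\le\tau}W_n\le C\tau b+o_{\mathbb P}(b), \tag{6}
$$
uniformly over unit vectors $u$ and $\tau>0$. Applying it conditionally on the measurement vectors gives
$$
\Gamma\triangleq\sup_{\mathcal C}\Big\|\sum_n\eta_n\xi^n1\{\omega_n\in\mathcal C\}\Big\|+\Big(\sum_n\eta_n^2\|\xi^n\|^2\Big)^{1/2}=O_{\mathbb P}(\sqrt b). \tag{7}
$$
If $J$ is cut out by at most three half-spaces, integration along the segment from $x$ to $x+h$ yields
$$
\Big|\sum_{n\in J}\eta_nk_n(x,h)\Big|\le2\Gamma\|h\|. \tag{8}
$$

**Proposition 3.2.** Under Assumption 3.1, the following hold uniformly over the d-stationary points $x$ of (1). We have $\|G(x)\|=O_{\mathbb P}(\sqrt b)$, and either $\operatorname{dist}(x,\mathcal D')=o_{\mathbb P}(1)$ or $\operatorname{dist}(x,\mathcal D_0)=O_{\mathbb P}(b^{-1/2})$. Global minimizers satisfy the second alternative.

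*Proof.* The derivative of $F$ at $0$ along $e_1$ is $-2H_{11}+O(\Gamma)$. So with probability tending to one, $0$ is not d-stationary.

Let $x\ne0$ be d-stationary. Almost surely, the vectors $\xi^n$ orthogonal to $x$ are linearly independent. Given one of them, choose a direction $h$ orthogonal to the others but not to it. The derivatives along $\pm h$ sum to $-4z_n|h^\top\xi^n|$. Thus $z_n\le0$, and hence $|z_n|\le|\eta_n|$. Stationarity now gives $\|Hx-\sum_nz_ns_n(x)\xi^n\|\le2p\Gamma$, so $\|G(x)\|\le C\Gamma$.

By (6), $x-\nabla\Psi(x)=o_{\mathbb P}(1)$. The map $\nabla\Psi$ is bounded and bounded away from zero. By Lemma 2.4(a), $x$ is within $o_{\mathbb P}(1)$ of $\mathcal D_0\cup\mathcal D'$.

Suppose that $x$ is near $e_1$. We have
$$
G(x)=H(x-e_1)+2\sum_{s_n(x)\ne s_n(e_1)}\xi_1^n\,\xi^n .
$$
Each index in the sum satisfies $|\theta^n_1|\le\sqrt p\,\|x-e_1\|$. By (6), the sum is $o_{\mathbb P}(b)\|x-e_1\|$. Therefore $\|x-e_1\|=O_{\mathbb P}(b^{-1/2})$. The case of $-e_1$ is symmetric.

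Finally, $(F(x)-F(0))/b$ converges in probability to $\|x\|^2-2\Psi(x)$, uniformly on bounded sets. The limit is $-1$ on $\mathcal D_0$ and $-r^2$ on $\mathcal D'$, which settles the global minimizers. $\square$

It remains to decide whether $\varepsilon_N$-strong points occur near $\mathcal D'$. For this we need a local form of (6). Fix $\beta>1/2$ and $\delta>0$ with $\beta+\delta<1$, and put $w_0=N^\beta$. Call a sample *light* if $W_n\le w_0$, and *heavy* otherwise. Let $\mathcal L$ be the set of light indices, and $H_{\mathcal L}$ the corresponding part of $H$.

**Lemma 3.3.** Under Assumption 3.1, with probability tending to one, for all $\|x\|\ge1/2$ and $x'\ne0$,
$$
\big\|S_{\mathcal L}(x')-S_{\mathcal L}(x)-m(w_0)\big(\nabla\Psi(x')-\nabla\Psi(x)\big)\big\|\le N^{1-\delta/3}\max\{\|x'-x\|,N^{\beta-1+\delta}\},
$$
$$
\|S_{\mathcal L}(x)-m(w_0)\nabla\Psi(x)\|+\|H_{\mathcal L}-m(w_0)I\|\le N^{1-\delta/3}.
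$$

*Proof.* The functions involved depend only on direction, and normalizing $x$ and $x'$ multiplies their distance by at most $4$. Take a $1/N$-net of the unit sphere. For two net points, let $t$ be the maximum in the first display.

The summands of the increment are bounded by $Cw_0$, and they vanish unless $\theta^n$ lies in a set of probability at most $Ct$. Their total variance is at most $Cm(w_0)w_0t$. Bernstein's inequality and a union bound give, for all pairs, a deviation of at most
$$
C\big(\sqrt{m(w_0)w_0t\log N}+w_0\log N\big)\le N^{1-\delta/2+o(1)}\,t.
$$
The same inequality bounds the light weight in $\{|u^\top\theta|\le\sqrt p/N\}$ by $N^{\beta+o(1)}$ for every net point $u$. This controls the error of passing to the net and proves the first display, with room to spare. The second follows by adding Chebyshev's inequality for $H_{\mathcal L}$ and for $S_{\mathcal L}(e_1)$. $\square$

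Together with (3), the lemma shows that for $\|x\|\ge1/2$ and $\|h\|\ge N^{\beta-1+\delta}$,
$$
2\sum_{n\in\mathcal L}|\xi_1^n|\,k_n(x,h)=m(w_0)B_x(h)+o(b)\|h\|^2. \tag{9}
$$

## 4 Consistency and Convergence Rate

From now on, $\varepsilon_N=\varepsilon N^\lambda$ with $\varepsilon>0$ and $0\le\lambda<1/2$.

**Theorem 4.1.** Suppose that Assumption 3.1 holds and that
$$
\liminf_{w\to\infty}\frac{U(w^{\beta_0})}{U(w)}>\frac12\qquad\text{for some }\beta_0<\frac{2(1+\lambda)}3. \tag{10}
$$
Then
$$\sup_{x\in\mathcal X_N(\varepsilon_N)}\operatorname{dist}(x,\mathcal D_0)=O_{\mathbb P}(b_N^{-1/2}).$$
In particular, if $\mathbb E\|\xi\|^2<\infty$, the supremum is $O_{\mathbb P}(N^{-1/2})$ for every fixed tolerance $\varepsilon>0$.

*Proof.* Choose $\beta>\max\{\beta_0,1/2\}$ and $\delta>0$ with $3\beta/2-1+\delta<\lambda$ and $\beta+\delta<1$. Since $b=N^{1+o(1)}$, condition (10) gives $\liminf m(w_0)/b>1/2$. Put $t=N^{\beta-1+\delta}$.

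By Proposition 3.2, it suffices to exclude a point $x\in\mathcal X_N(\varepsilon_N)$ within $o_{\mathbb P}(1)$ of $\mathcal D'$. Take $h=\pm te_1$. A light index with $k_n(x,h)>0$ satisfies $|x^\top\xi^n|\le t\sqrt{pw_0}=o(\varepsilon_N)$, so it is active. At $x+h$, the function in Definition 2.1 is therefore at most $F_{\mathcal L,x}$. Hence
$$
F_{\mathcal L,x}(x+te_1)+F_{\mathcal L,x}(x-te_1)-2F(x)\ge0. \tag{11}
$$

We evaluate the left side by (2). The linear terms cancel. By (9) and Lemma 2.4(b),
$$4\sum_{n\in\mathcal L}|\xi_1^n|k_n=\big(2m(w_0)+o_{\mathbb P}(b)\big)t^2$$
for each sign of $h$. The three remaining terms are $o_{\mathbb P}(bt^2)$, uniformly in $x$:

- By (8), $|\sum_{\mathcal L}\eta_nk_n|\le2\Gamma t$, and $t\sqrt b\to\infty$.
- If $z_n<0$, then $|\xi^n_1|\le|\eta_n|$ and $(-z_n)_+k_n\le t\eta_n^2$. The sum over heavy indices is $O_{\mathbb P}(tN\,\mathbb P(W>w_0))=O_{\mathbb P}(tb/w_0)$, and $tw_0\to\infty$.
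- By (6), $\sum_nk_n^2\le pt^2\sum_{|x^\top\theta^n|\le\sqrt p\,t}W_n=o_{\mathbb P}(bt^2)$.

Thus the left side of (11) equals $2t^2\big(b-2m(w_0)+o_{\mathbb P}(b)\big)$. This is negative with probability tending to one, a contradiction. If $\mathbb EW<\infty$, the ratio in (10) tends to $1$ for every $\beta_0>0$. $\square$

## 5 Inconsistency beyond the Threshold

**Assumption 5.1.** For some $\gamma>0$, the weight $W$ has a density asymptotic to a positive multiple of $w^{-2}(\log w)^{\gamma-1}$ as $w\to\infty$.

Then $U(w)$ is asymptotic to a multiple of $(\log w)^\gamma$. So Assumption 3.1 holds, and (10) is equivalent to $(2(1+\lambda)/3)^\gamma>1/2$. We impose Assumption 5.1 in this section and the next.

### 5.1 Reduction to a Poisson process

Fix $K\ge1$, on which constants may now depend, and set
$$
a=KN(\log N)^{\gamma-1},\qquad b=m(a),\qquad\kappa=a/b\asymp1/\log N.
$$
This is an admissible choice of $b$. Keep $\beta,\delta,w_0$ as in Lemma 3.3, and let $\rho$ satisfy $N^{\beta-1+\delta}\le\rho\le N^{-c}$. Note that $\sqrt b=o(a\rho)$ and $w_0=o(a\rho)$. The measure $\nu(dw)=N\,\mathbb P(W\in dw)$ satisfies
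$$
\nu(dw)\asymp a\,w^{-2}dw,\qquad m(w')-m(w)\asymp a\log(w'/w)\qquad(w_0\le w\le w'\le a). \tag{12}
$$

We make three reductions.

First, draw one fresh sample from the conditional light law for each heavy sample. Together with the original light samples, these form a family that is independent of the heavy samples. Let $G_0$ be the function $G$ of this family. The added weight is $O_{\mathbb P}(N^{1-\beta+o(1)})=o_{\mathbb P}(\sqrt b)$. With probability tending to one, the family therefore satisfies Lemma 3.3 up to a factor $2$. We fix such a realization.

Second, the laws $\mathrm{Binomial}(N,q)$ and $\mathrm{Poisson}(Nq)$ are within total variation distance $q$ [1]. At a cost $o(1)$ in probability, the heavy pairs $(W,\theta)$ thus form a Poisson process $\Pi$. Its intensity is $\nu$ on $(w_0,\infty)$ times the uniform law.

Third, we condition on $\Pi$ having no weight above $a$. This event has probability at least $e^{-C/K}$ for large $N$, with $C$ independent of $K$. The conditioning simply restricts the intensity to $(w_0,a]$.

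Define
$$
\zeta(\theta,x)=\big(\theta^\top x-|\theta_1|\operatorname{sgn}(\theta^\top x)\big)\theta,\qquad\widetilde G(x)=G_0(x)+\sum_{(W,\theta)\in\Pi}W\zeta(\theta,x).
$$
Then $\sup_{\|x\|\le1}\|G(x)-\widetilde G(x)\|=o_{\mathbb P}(a\rho)$.

We use Esseen's inequality [4]. For a random vector $Z\in\mathbb R^k$ and radii $r_i>0$,
$$
\sup_v\mathbb P\big(|Z_i-v_i|\le r_i\ \ \forall i\big)\le C_k\prod_ir_i\int_{\{|\omega_i|\le1/r_i\ \forall i\}}\big|\mathbb Ee^{\mathrm i\omega^\top Z}\big|\,d\omega .
$$

**Lemma 5.2.** There is $c_0\in(0,0.1)$ with the following property. Let $\|x-re_2\|\le c_0$, $\mathcal W\subset\{\theta:|\theta^\top x|\le c_0\}$ and $\|d\|\le1$. Put
$$
(Z_1,Z_2)=\frac1a\sum_{(W,\theta)\in\Pi,\ \theta\notin\mathcal W}W\big(\zeta(\theta,x),\ \theta\theta^\top d\big).
$$
Let $\tau\in[\rho,1]$, and assume that $\tau=1$ or $\|d\|\ge1/2$. Then, for all $v_1,v_2$,
$$
\mathbb P\big(\|Z_1-v_1\|\le\rho,\ \|Z_2-\mathbb EZ_2-v_2\|\le2\tau\big)\le C\rho^p\tau^pe^{-\|v_2\|}.
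$$

*Proof.* Write $V(\theta)=(\zeta(\theta,x),\theta\theta^\top d)$ and $\omega=(\omega_1,\omega_2)\in\mathbb R^p\times\mathbb R^p$. For $\|d\|\ge1/2$ we claim that
$$
\mathbb E\big[|\omega^\top V(\theta)|\,1\{\theta\notin\mathcal W\}\big]\ge c\|\omega\|. \tag{13}
$$
Suppose that $x=re_2$ and $\omega^\top V=0$ almost everywhere. Then $|\theta_1|\operatorname{sgn}(\theta_2)\,\omega_1^\top\theta$ is a quadratic form. It equals $\theta_1\omega_1^\top\theta$ on one open cone and its negative on another, so $\omega_1=0$. Then $\omega_2=0$ too. Compactness and continuity in $L^1$ give (13) for small $c_0$. When $\omega_2=0$, (13) holds for every $d$.

By (12), $\int(1-\cos(uw/a))\,\nu(dw)\ge c(|u|-1)$ for $|u|\le a/(2w_0)$. Split $\Pi$ into two independent processes of half the intensity. By (13), the contribution $Z'$ of either half satisfies
$$|\mathbb Ee^{\mathrm i\omega^\top Z'}|\le Ce^{-c\|\omega\|}\qquad\text{for }\|\omega\|\le\sqrt{2p}/\rho.$$
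Esseen's inequality bounds the probability that $Z'$ lies in any product of balls of radii $\rho$ and $2\tau$ by $C\rho^p\tau^p$. If $\tau=1$, we apply the argument to $Z_1'$ alone.

The jumps of $Z'$ are bounded, and $\int(w/a)^2\nu(dw)\le C$. Hence $\mathbb E\exp(2\|Z_2'-\mathbb EZ_2'\|)\le C$. On the event in the lemma, one half has $\|Z_2'-\mathbb EZ_2'\|\ge\|v_2\|/2-1$, which has probability at most $Ce^{-\|v_2\|}$. Condition on that half and apply the preceding bound to the other. $\square$

For $x$ near $\mathcal D'$, let $\Sigma_x=\{\theta:|\theta^\top x|\le2\sqrt p\,\rho\}$. Let $n_x$ count the points of $\Pi$ with $\theta\in\Sigma_x$ and $W>a\rho$. Let $S^x(y)$ be the sum of $W|\theta_1|\operatorname{sgn}(\theta^\top y)\theta$ over the points with $\theta\in\Sigma_x$ and $W\le a\rho$, and put
$$D_x=\sup_y\|S^x(y)-\mathbb ES^x(y)\|.$$
The Poisson variable $n_x$ is independent of $D_x$. By (5) and (12),
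$$
\mathbb En_x\le C,\qquad\mathbb ED_x^2\le C\rho\int_{w_0}^{a\rho}w^2\,\nu(dw)\le C(a\rho)^2. \tag{14}
$$

### 5.2 From approximate zeros to strong d-stationary points

For the rest of this section, let $p\ge3$ and $(2(1+\lambda)/3)^\gamma<1/2$. Choose the parameters so that
$$
K=1,\qquad\beta=\tfrac23(1+\lambda),\qquad(\beta+\delta)^\gamma<\tfrac12,\qquad\rho=N^{\beta-1+\delta}.
$$
Then $m(a\rho)/b\to(\beta+\delta)^\gamma$. Consider the tube
$$
\mathcal T=\{x_1e_1+sv:\ |x_1|\le\kappa,\ |s-r|\le\kappa,\ v\perp e_1,\ \|v\|=1,\ \|v-e_2\|\le c_1\}.
$$
The constant $c_1$ is so small that $2\sqrt p\operatorname{diam}\mathcal T\le c_0$ for large $N$. The volume of $\mathcal T$ is of order $\kappa^2$.

Let $E_x$ be the event that $n_x=0$, that $D_x\le C_1a\rho$, and that the points of $\Pi$ in $\Sigma_x$ have total weight at most $a$. That weight has mean $O(b\rho)=o(a)$. By (14), we can fix $C_1$ so that $\mathbb P(E_x)\ge c$. Finally, put
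$$I_x=E_x\cap\{\|\widetilde G(x)\|\le a\rho\}.$$

**Lemma 5.3.** With probability tending to one, every $x\in\mathcal T$ for which $I_x$ occurs lies within distance $\rho$ of $\mathcal X_N(\varepsilon_N)$.

*Proof.* Let $J$ consist of the light indices and the heavy indices with $\theta^n\in\Sigma_x$. Let $\|h\|\ge\rho$. The quantity $B_x(h)$ is the expectation of the nonnegative variable $2|\theta_1|\big(-\operatorname{sgn}(\theta^\top x)\,\theta^\top(x+h)\big)_+$. Therefore (3) and $E_x$ give
$$
2\sum_{n\in J\setminus\mathcal L}|\xi^n_1|k_n\le\big(m(a\rho)-m(w_0)\big)B_x(h)+2C_1a\rho\|h\|.
$$
Insert this, (8) and (9) in (2), and use Lemma 2.4(c). Since $a\rho\le\kappa b\|h\|$, we obtain
$$
\begin{aligned}
F_{J,x}(x+h)-F(x)&\ge h^\top Hh-2m(a\rho)B_x(h)-C(a\rho+\Gamma)\|h\|-o(b)\|h\|^2\\
&\ge b\|h\|^2\big(1-2(\beta+\delta)^\gamma-o_{\mathbb P}(1)\big)>0,
\end{aligned}
$$
uniformly in $x$ and $h$. So $F_{J,x}$ has a global minimizer $x^*$ with $\|x^*-x\|<\rho$.

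For $n\notin J$, we have $s_n(x^*)=s_n(x)$ and
$$|(x^*)^\top\xi^n|\ge\sqrt{pw_0}\,\rho=\sqrt p\,N^{\lambda+\delta}>\varepsilon_N.$$
Thus the active set $J^*$ at $x^*$ lies in $J$, and $F_{J,x^*}=F_{J,x}$. For every $y$,
$$F_{J^*,x^*}(y)\ge F_{J,x}(y)\ge F_{J,x}(x^*)=F(x^*).$$
Hence $x^*\in\mathcal X_N(\varepsilon_N)$. $\square$

### 5.3 The first and second moments

**Lemma 5.4.** Uniformly over $x\in\mathcal T$, we have $\mathbb P(I_x)\ge c\rho^p$.

*Proof.* Split $\Pi$ into three independent parts. The part $\Pi_1$ has $\theta\in\Sigma_x$. The parts $\Pi_2$ and $\Pi_3$ have $\theta\notin\Sigma_x$, with $W\le a/2$ and $W>a/2$ respectively.

Since $\mathbb E\zeta(\theta,x)=x-\nabla\Psi(x)=O(\kappa)$, Lemma 3.3 gives $G_0(x)=O(a)$. The contribution of $\Pi_2$ to $\widetilde G(x)$ has mean $O(b\kappa+b\rho)=O(a)$ and variance $O(a^2)$. On $E_x$, the contribution of $\Pi_1$ is $O(a)$. So, with probability at least $c$, the event $E_x$ occurs and the sum of these three terms has norm at most $C_2a$. It remains to show that the law of $a^{-1}\sum_{\Pi_3}W\zeta(\theta,x)$ dominates a fixed multiple of Lebesgue measure on the ball of radius $C_2+1$.

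Write $x=rv+O(\kappa)$. At $\theta=\sqrt p\,v$ and $\theta=\sqrt{p/2}\,(v\pm e_1)$, the vector $\zeta$ equals, up to $O(\kappa)$,
$$\zeta_0=prv,\qquad\zeta_\pm=-\tfrac p2(1-r)(v\pm e_1).$$
The numbers $u_0=3(1-r)/(2r)$ and $u_\pm=3/4$ lie in $(1/2,1)$, and
$$u_0\zeta_0+2u_+\zeta_++2u_-\zeta_-=0.$$
Near each of the three pairs $(u,\theta)$, the map $(u,\theta)\mapsto u\zeta(\theta,x)$ is a diffeomorphism, uniformly in $x$. Indeed, it is the polar coordinate map multiplied by a smooth nonvanishing function of $\theta$. By (12), the jump intensity of $\Pi_3$ therefore dominates a multiple of Lebesgue measure on balls of fixed radius around $u_0\zeta_0$ and $u_\pm\zeta_\pm$.

The fivefold convolution of this intensity does the same on a ball around $0$. For a fixed large $k$, the $5k$-fold convolution does so on the ball of radius $C_2+1$. The total intensity of $\Pi_3$ is bounded, so the event that it has exactly $5k$ points gives the required domination. $\square$

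Now fix $x,x'\in\mathcal T$ and put $h=x'-x$. Let $j\ge0$ be the least integer with $\|h\|\le t\triangleq2^j\rho$. Define
$$
f_j=\frac{m(at)}b,\qquad y=\frac{h-f_j\big(\nabla\Psi(x')-\nabla\Psi(x)\big)}{\kappa t},\qquad\varphi(u)=(1+\|u\|)^{-5/2}(1+|x^\top u|)^{-2}.
$$

**Lemma 5.5.** We have $\mathbb P(I_x\cap I_{x'})\le C\rho^{2p}\,t^{-p}\,\varphi(y)$.

*Proof.* Let $\mathcal W$ be the set of $\theta$ with $\operatorname{sgn}(\theta^\top x)\ne\operatorname{sgn}(\theta^\top x')$. It lies in $\{|\theta^\top x|\le\sqrt p\,t\}$ and has probability at most $Ct$. A point of $\Pi$ with $\theta\in\mathcal W$ contributes to $(\widetilde G(x')-\widetilde G(x))/(at)$ the jump
$$
\frac W{at}\big(\theta^\top h+2|\theta_1|\operatorname{sgn}(\theta^\top x)\big)\theta. \tag{15}
$$
Let $X$ be the sum of these jumps, minus the expected sum of those with $W\le at$. Let $Z_2$ be as in Lemma 5.2 with $d=h/t$.

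The increment of $G_0$, the expected increment outside $\mathcal W$, and the expected increment from $\mathcal W\cap\{W\le at\}$ add up to
$$
bh-m(at)\big(\nabla\Psi(x')-\nabla\Psi(x)\big)-\big(b-m(at)\big)\,\mathbb E[\theta\theta^\top1_{\mathcal W}]\,h+O(at).
$$
By (12), the third term is $O(at^2\log(1/t))=O(at)$. Hence
$$
\frac{\widetilde G(x')-\widetilde G(x)}{at}=y+X+(Z_2-\mathbb EZ_2)+O(1),
$$
where the remainder does not depend on $\Pi$. On $I_x\cap I_{x'}$ the left side has norm at most $2\rho/t$. Condition on the points in $\mathcal W$ and apply Lemma 5.2 with $\tau=\rho/t$. This gives
$$
\mathbb P(I_x\cap I_{x'})\le C\rho^{2p}t^{-p}\,\mathbb Ee^{-\|X+y\|}. \tag{16}
$$

We next bound the probability that $X$ lies in a unit ball. Let $\Lambda$ be the intensity of the jumps (15). By (12), the jumps longer than $L$ have intensity at most $C/L$. Moreover, for $L\ge4$ and any unit ball $\mathbb B$,
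$$
\Lambda\big(\mathbb B\cap\{\|\cdot\|>L\}\big)\le CL^{-3}. \tag{17}
$$
To see this, note that a jump in this set has $\pm\theta$ within angle $C/L$ of a fixed direction. Because $p\ge3$, these directions occupy a part of $\mathcal W$ of probability at most $Ct/L$. For each of them, the length of the jump is confined to an interval of length $2$ beyond $L$. The corresponding weights have $\nu$-measure at most $C/(tL^2)$. This proves (17).

Let $\|u\|$ be large and put $L=\|u\|/(6\sqrt p)$. By the Mecke formula [6, Theorem 4.1] and (17), the probability that $\|X-u\|\le1$ and some jump is longer than $L$ is at most $CL^{-3}$.

If no jump is longer than $L$, then $X$ differs by $O(\log L)$ from the centered sum of the jumps of length at most $L$. This is because the jumps with $W\le at$ are bounded, while the others have bounded total intensity and satisfy the tail bound above. Each coordinate of the centered sum has variance at most $CL$. By Bennett's inequality, it exceeds $q$ in absolute value with probability at most $2(C/q)^{q/L}$. Taking $q=\|u\|/(2\sqrt p)=3L$, we conclude that, for all $u$,
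$$\mathbb P(\|X-u\|\le1)\le C(1+\|u\|)^{-3}.$$

The jumps of $x^\top X$ are at most $CW/a\le C$, since $|\theta^\top x|\le\sqrt p\,t$ on $\mathcal W$. Its mean is $O(t\log(1/t))$ and its variance is $O(t)$. Therefore
$$\mathbb P(\|X-u\|\le1)\le Ce^{-|x^\top u|}.$$
The geometric mean of the two bounds, with weights $5/6$ and $1/6$, is at most $C\varphi(u)$. Cover $\mathbb R^p$ by unit balls and use $\varphi(u+u')\le(1+\|u'\|)^{9/2}\varphi(u)$. We obtain $\mathbb Ee^{-\|X+y\|}\le C\varphi(y)$, and (16) finishes the proof. $\square$

**Lemma 5.6.** Uniformly over $x\in\mathcal T$, we have $\int_{\mathcal T}\mathbb P(I_x\cap I_{x'})\,dx'\le C\kappa^2\rho^{2p}$.

*Proof.* Write $x=x_1e_1+sv$ and $x'=x_1'e_1+s'v'$. For the points $x'$ with a given $j$, use the coordinates
$$
q_1=\frac{x_1'-x_1}t,\qquad q_2=\frac{s'-s}t,\qquad q_3=\frac{v'-(v^\top v')v}t\in\{e_1,v\}^\perp\cong\mathbb R^{p-2}.
$$
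Then $dx'\le Ct^p\,dq$ and $\|q\|\le C$. If $j\ge1$, then also $\|q\|\ge c$.

By (4), the map $x\mapsto\nabla\Psi(x)-2x_1e_1-rv$ is $C\kappa$-Lipschitz on $\mathcal T$. Furthermore,
$$h=tq_1e_1+tq_2v+r(v'-v)+O(\kappa t),\qquad v'-v=tq_3+O(t^2).$$
By (12), $(1-f_j)t^2\le C\kappa t^2\log(1/t)\le C\kappa t$. It follows that
$$
y=\frac{(1-2f_j)q_1e_1+q_2v+(1-f_j)\,r\,q_3}\kappa+O(1),\qquad x^\top y=\frac{sq_2}\kappa+O(1).
$$

Put $\mu_0=0$, and $\mu_j=\min\{|1-2f_j|,\,1-f_j\}/\kappa$ for $j\ge1$. At least one of $|1-2f_j|$ and $1-f_j$ is at least $1/3$. Since $p\ge3$, there is thus a coordinate $q_*$, either $q_1$ or a coordinate of $q_3$, with
$$1+\|y\|\ge c\,(1+\mu_j+|q_*|/\kappa).$$
Integrating over $q_*$ and $q_2$ gives
$$\int\varphi(y)\,dq\le C\kappa^2(1+\mu_j)^{-3/2}.$$
By (12), $f_{j+1}-f_j\ge c\kappa$. Therefore $\sum_j(1+\mu_j)^{-3/2}\le C$, and Lemma 5.5 gives the claim. $\square$

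These lemmas combine into the lower bound.

**Theorem 5.7.** Suppose that Assumption 5.1 holds, $p\ge3$, and $(2(1+\lambda)/3)^\gamma<1/2$. Then there is a constant $C$ such that, for every $\varepsilon>0$,
$$
\liminf_{N\to\infty}\ \mathbb P\Big(\exists\,x\in\mathcal X_N(\varepsilon N^\lambda):\ \operatorname{dist}(x,\mathcal D')\le\frac C{\log N}\Big)>0.
$$

*Proof.* Let $Y$ be the volume of the set of $x\in\mathcal T$ for which $I_x$ occurs. Lemmas 5.4 and 5.6 give
$$\mathbb EY\ge c\kappa^2\rho^p,\qquad\mathbb EY^2\le C\kappa^4\rho^{2p}.$$
By the Cauchy–Schwarz inequality, $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge c$, uniformly over the fixed light family. Lemma 5.3 then supplies a point of $\mathcal X_N(\varepsilon_N)$ within $C\kappa+\rho$ of $\mathcal D'$. Undoing the reductions of Subsection 5.1 multiplies the probability by a positive constant and subtracts $o(1)$. $\square$

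## 6 The Planar Case and the Threshold

The restriction $p\ge3$ in Theorem 5.7 is necessary. In the plane, the same tails remove even the ordinary d-stationary points near the saddles.

**Proposition 6.1.** Let $p=2$, and suppose that Assumption 5.1 holds with $\gamma>1$. Then all d-stationary points of (1) lie within $O_{\mathbb P}(b^{-1/2})$ of $\mathcal D_0$.

*Proof.* We use Subsection 5.1, with $\rho$ defined by $m(a\rho)=b/2$. Then $\rho=N^{2^{-1/\gamma}-1+o(1)}$, so we may take $1/2<\beta<\beta+\delta<2^{-1/\gamma}$. By Proposition 3.2 and symmetry, it suffices to exclude d-stationary points within $o_{\mathbb P}(1)$ of $re_2$.

Fix $M\ge1$. By Lemma 3.3 and (5), with probability at least $1-C/M^2-o(1)$,
$$\|H-bI\|\le Ma,\qquad\sup_{x\ne0}\|S(x)-b\nabla\Psi(x)\|\le Ma.$$
We work on this event and let constants depend on $M$. The matrix $I-\nabla^2\Psi(re_2)=\operatorname{diag}(-1,1)$ is invertible. So the points in question lie within $C\kappa$ of $re_2$. Cover this disc by $O(\kappa/\rho^2)$ rectangles, with side $\rho$ along $e_1$ and side $\kappa\rho$ along $e_2$.

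Let $x$ be the center of a rectangle and $x+h$ a point in it. By Lemma 2.4(b),
$$
Hh-\tfrac b2\big(\nabla\Psi(x+h)-\nabla\Psi(x)\big)=b\,h_2e_2+O(a\rho)=O(a\rho).
$$
Hence $G(x+h)-G(x)$ is $O(a\rho+D_x)$, apart from the sign changes of the $n_x$ points in $\Sigma_x$ with $W>a\rho$.

If $x+h$ is d-stationary, then $G(x+h)=o_{\mathbb P}(a\rho)$. So $\widetilde G(x)$ lies within $C(a\rho+D_x)$ of one of at most $2^{n_x}$ vectors, all determined by the points of $\Pi$ in $\Sigma_x$. Condition on those points and apply Lemma 5.2 with $\mathcal W=\Sigma_x$, $d=0$ and $\tau=1$. By (14), the probability of this event is at most
$$
C\rho^2\,\mathbb E\big[2^{n_x}\big(1+D_x/(a\rho)\big)^2\big]\le C\rho^2.
$$
The sum over the rectangles is $O(\kappa)=o(1)$. Let $N\to\infty$, then $M\to\infty$, and then $K\to\infty$. $\square$

**Theorem 6.2.** Suppose that Assumption 5.1 holds. Let $\varepsilon>0$ and $0\le\lambda<1/2$, and put
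$$\lambda_*(\gamma)=\tfrac32\,2^{-1/\gamma}-1.$$

(a) If $\lambda>\lambda_*(\gamma)$ or $p=2$, then
$$\sup_{x\in\mathcal X_N(\varepsilon N^\lambda)}\operatorname{dist}(x,\mathcal D_0)=O_{\mathbb P}\big(N^{-1/2}(\log N)^{-\gamma/2}\big).$$

(b) If $\lambda<\lambda_*(\gamma)$ and $p\ge3$, then $\mathcal X_N(\varepsilon N^\lambda)$ contains a point within $O(1/\log N)$ of $\mathcal D'$, with probability bounded away from zero for large $N$. The global minimizers still converge at the rate in (a).

In particular, for fixed tolerance and $p\ge3$, the transition occurs at $\gamma_*=\log2/\log(3/2)$.

*Proof.* The inequality $\lambda>\lambda_*(\gamma)$ is equivalent to (10), and it always holds when $\gamma\le1$. Part (a) therefore follows from Theorem 4.1 and Proposition 6.1. Part (b) follows from Theorem 5.7 and Proposition 3.2. $\square$

## 7 Concluding Remarks

Boundedness plays two different roles in [12]. It is indispensable for the general statement that limits of $\varepsilon$-strong points are local minimizers. For rotation-invariant phase retrieval, it can be relaxed past finite variance, up to the threshold of Theorem 6.2. Beyond that threshold, least squares still converges faster than $N^{-1/2}$, so the failure lies in the stationarity concept.

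We have not settled the boundary case $\lambda=\lambda_*(\gamma)$ for $p\ge3$. Nor have we determined whether the probability in Theorem 5.7 tends to one. Growing dimension and measurement laws without rotation invariance also remain open.
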